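# ON CHAIN INEQUALITIES FOR ϕ-DIVERGENCES AND THE BEST CONSTANT FOR THE HELLINGER DISTANCE

Claude

*Autonomous unpublished manuscript*

A probability measure $P\ll Q$ can be reached from $Q$ through its $Q$-shaped histograms on finer and finer partitions. We ask when the divergence $D_\phi(P,Q)$ is at most a constant multiple of the sum of the divergences between consecutive histograms, with a constant independent of the measures, the partitions and their number. For every convex non-affine $\phi$ we determine the least such constant up to absolute factors. For the squared Hellinger distance we find the exact lower bound on the sum, and the least constant is $2.9641\ldots$. Under a mild condition on $\phi$ near 1, we also characterize the divergences for which reduced consistency and a vanishing approximation error imply full consistency of every estimate with a positive piecewise constant density.

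Keywords: Divergences of Csiszár, Chain rule, Hellinger distance, Nested partitions, Reduced divergence errors, Sharp martingale inequalities

AMS Classification: 62B10, 60G42, 62G07

## 1 Introduction, basic concepts and auxiliary results

Let $P\ll Q$ be probability measures on $(\mathcal X,\mathcal A)$ and let $p=dP/dQ$. We write $\mathsf E$ for the expectation under $Q$. A convex function $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$, extended by $\phi(0)=\phi(0+)$, defines the divergence
$$D_\phi(P,Q)=\mathsf E\,\phi(p),$$
see Liese and Vajda (1987).

By a *chain of length $N$* we mean such a pair $P,Q$ together with $\sigma$-fields
$$\{\emptyset,\mathcal X\}=\mathcal A_0\subset\mathcal A_1\subset\dots\subset\mathcal A_N=\mathcal A .$$
Let $P_k$ be the measure with $Q$-density $p_k=\mathsf E(p\,|\,\mathcal A_k)$, so that $P_0=Q$ and $P_N=P$. Every nonnegative martingale $p_0=1,p_1,\dots,p_N$ arises in this way. Put
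$$S_\phi=\sum_{k=1}^N D_\phi(P_k,P_{k-1})=\sum_{k=1}^N\mathsf E\,p_{k-1}\,\phi\Big(\frac{p_k}{p_{k-1}}\Big), \tag{1}$$
where the integrand is zero on $\{p_{k-1}=0\}$. We use the symbols $D_\phi$ and $S_\phi$ also for nonnegative functions which are not convex.

If the $\mathcal A_k$ are generated by partitions, then $P_k$ is the $Q$-shaped histogram of $P$ on the $k$-th partition. The $k$-th term of (1) is the $P$-average of the errors with which $Q$ divides the cells of level $k-1$ into cells of level $k$.

Denote by $C_N(\phi)$ the least constant such that
$$D_\phi(P,Q)\le C_N(\phi)\,S_\phi \tag{2}$$
for all chains of length $N$, with $C_N(\phi)=\infty$ if there is none. The subject of this paper is the *chain constant*
$$C(\phi)=\sup_N C_N(\phi).$$

The question comes from Hobza's study of the estimates of Barron et al. (1992). In his Situation 2, Hobza passes from the error reduced to a partition to the full error by assuming that a power $D_\phi^\alpha$ is a metric. What this step needs is $C_2(\phi)<\infty$, as we explain in the Appendix. A metric property is not necessary for this. Indeed, the information divergence, generated by $\iota(t)=t\ln t-t+1$, obeys the chain rule
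$$D_\iota(P,Q)=S_\iota . \tag{3}$$
Moreover, for repeated refinements the triangle inequality with $\alpha<1$ gives only the growing bound $C_N(\phi)\le N^{1/\alpha-1}$. So which property of $\phi$ makes the errors add up, and with what constant?

The closest earlier results concern the squared Hellinger distance $H^2$, generated by $\phi_H(t)=(1-\sqrt t)^2$. Bounds through sums of conditional Hellinger distances occur in the theory of Hellinger processes, see Kabanov et al. (1986). An inequality of Jayram (2009), proved for communication protocols, gives
$$C(\phi_H)\le\prod_{j\ge1}(1-2^{-j})^{-1}=3.4627\ldots .$$
This is the best bound known to us. Foster et al. (2021) proved (2) for $H^2$ with a factor logarithmic in $N$, and Foster et al. (2024) derived it with the constant 7 from Jayram's work.

Several related problems have also been studied. Daskalakis and Pan (2017) and Ding et al. (2021) bound divergences of Bayesian networks by divergences of local marginals. Cruz et al. (2026) characterize the divergences which tensorize exactly over product measures. The additive analogues of (2) are the martingale inequalities of von Bahr–Esseen type, see Pinelis (2015).

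We determine $C(\phi)$ up to absolute factors for all non-affine convex $\phi$ (Theorem 1), and exactly for $H^2$ (Theorem 2). The Appendix treats $C_2(\phi)$. Table 1 collects some consequences.

| $\phi(t)$ | Name | $C_2(\phi)$ | $C(\phi)$ |
|---|---|---|---|
| $\lvert t-1\rvert$ | Total variation | $1$ | $1$ |
| $t\ln t$ | Information divergence | $1$ | $1$ |
| $(1-\sqrt t)^2$ | Squared Hellinger distance | $1+1/\sqrt2$ | $2.9641\ldots$ |
| $(t-1)^2/(t+1)$ | Squared Le Cam distance | finite | finite |
| $\frac{t^a-1}{a(a-1)},\ 0<a<1$ | Power divergence | finite | of order $1/a$ |
| $\lvert t^a-1\rvert^{1/a},\ 0<a<1$ | Matusita distance | finite | finite iff $a\ge1/2$ |
| $\lvert t-1\rvert^a,\ a>1$ | $\chi^a$-divergence | $\infty$ | $\infty$ |
| $-\ln t$ | Reversed information divergence | $\infty$ | $\infty$ |

Table 1: Constants in (2). The first two rows are classical.

We need two auxiliary results. For $t\ge0$ and $a>0$ put
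$$\lambda(t)=\ln(1+|t-1|),\qquad \omega_a(t)=|t-1|\min\{\lambda(t),a\},\qquad \psi_a(t)=\max_{|u|\le a}\,(ut-e^u+1).$$

**Lemma 1** *For all $t\ge0$ and $a>0$,*
$$\omega_a(t)\le2\psi_a(t),\qquad \psi_{2a}(t)\le2\omega_a(t), \tag{4}$$
$$\tfrac12|t-1|\lambda(t)\le\iota(t)\le|t-1|\big(\ln^+t+(1-t)^+\big)\le\tfrac32|t-1|\lambda(t). \tag{5}$$

**Proof.** Let $\beta=\min\{\lambda(t),a\}$ and $u=\beta\,\mathrm{sign}(t-1)$. By the convexity of the exponential,
$$e^u-1-u\le e^\beta-1-\beta\le\tfrac12\beta(e^\beta-1)\le\tfrac12\beta|t-1| .$$
Hence $\psi_a(t)\ge u(t-1)-(e^u-1-u)\ge\omega_a(t)/2$. Since $\iota=\sup_a\psi_a$, this gives the first inequalities in both (4) and (5).

Next, $\iota(t)\le(t-1)\ln t$ for $t\ge1$. For $t\le1$ we have $\iota(t)\le(1-t)^2$ and $1-t\le\lambda(t)/\ln2$. This proves the rest of (5). Finally, $\psi_{2a}(t)\le\min\{\iota(t),2a|t-1|\}\le2\omega_a(t)$. □

The second result describes the curve which appears in Theorem 2. For $\theta\ge0$ define
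$$b(\theta)=e^{\theta^2/2}\Big(1+\int_0^\theta e^{-u^2/2}\,du\Big),\qquad v(\theta)=\frac{b(\theta)}{b'(\theta)},$$
$$h(\theta)=2b(\theta)\big(v(\theta)-\theta\big),\qquad \ell(\theta)=v(\theta)^2-\theta^2 .$$
Notice that
$$b'=1+\theta b,\qquad b''=b+\theta b'>0. \tag{6}$$

**Lemma 2** *The equation $v(\theta)=\theta$ has a unique root $\theta_*$. This root lies in $(0,1)$, and*
$$c_*\triangleq b'(\theta_*)=\frac1{1-\theta_*^2},\qquad b(\theta)\ge c_*\theta\quad\text{for all }\theta\ge0. \tag{7}$$
*The relation*
$$L(h(\theta))=\ell(\theta),\qquad 0\le\theta\le\theta_*, \tag{8}$$
*defines a continuous, increasing and strictly convex function $L$ from $[0,2]$ onto $[0,1]$. Its slope at $h(\theta)$ is $1/b'(\theta)$.*

**Proof.** By (6), $v'=1-v(v+\theta)$. Thus $v(0)=1$, $v'(0)=0$ and
$$v''+(2v+\theta)v'=-v<0 .$$
Multiplying by an integrating factor, we see that $v'<0$ for $\theta>0$. So the root exists, is unique and lies in $(0,1)$.

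At the root $b=\theta_*b'$, whence $b'=1+\theta_*^2b'$. The tangent of the convex function $b$ at $\theta_*$ is $\theta\mapsto c_*\theta$. This proves (7).

Differentiation gives
$$\ell'=2(vv'-\theta),\qquad h'=2b'(vv'-\theta),$$
and both derivatives are negative for $\theta>0$. The curve $(h,\ell)$ runs from $(2,1)$ to $(0,0)$. Its slope $1/b'(\theta)$ is a strictly increasing function of $h$. □

Explicitly, $\theta_*$ solves
$$\theta e^{-\theta^2/2}=(1-\theta^2)\Big(1+\int_0^\theta e^{-u^2/2}\,du\Big),$$
which gives $\theta_*=0.8140\ldots$ and $c_*=2.9641\ldots$.

## 2 Main results

Adding a multiple of $t-1$ to $\phi$ changes neither side of (2). The following assumptions therefore exclude only the divergence which vanishes identically.

**$\phi$-assumptions.** The function $\phi$ is finite and convex on $(0,\infty)$, is not identically zero, and satisfies
$$\phi(1)=0,\qquad \phi'_-(1)=-\phi'_+(1).$$

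For $t\ne1$ put
$$\gamma(t)=\frac{\phi(t)}{|t-1|},\qquad \kappa(t)=\frac{\phi(t)}{|t-1|\ln(1+|t-1|)} .$$
By convexity, $\gamma(t)\ge\phi'_+(1)\ge0$, and $\gamma(t)$ does not decrease as $t$ moves away from 1 in either direction. By (5), $\kappa$ agrees with $\phi/\iota$ up to absolute factors.

Let $K(\phi)$ be the least constant $K$ such that
$$\kappa(t)\le K\kappa(s)\qquad\text{for all } s,t>0\text{ with }0<|s-1|\le|t-1|, \tag{9}$$
with $K(\phi)=\infty$ if there is none.

**Theorem 1** *For every $\phi$ satisfying the $\phi$-assumptions,*
$$\tfrac1{12}K(\phi)\le C(\phi)\le8K(\phi).$$
*Moreover, $C(\phi)$ is finite if and only if $\phi(t)$ lies between two positive multiples of $|t-1|\,G(\lambda(t))$ for some nondecreasing concave function $G:(0,\infty)\to[0,\infty)$.*

**Theorem 2** *Every chain satisfies*
$$S_{\phi_H}\ge L\big(H^2(P,Q)\big), \tag{10}$$
*where $L$ is given by (8). Every point of the graph of $L$ is a limit of pairs $(H^2(P,Q),S_{\phi_H})$ belonging to chains on finite spaces. Consequently,*
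$$C(\phi_H)=c_*=2.9641\ldots .$$

If the reverse inequality is required as well, then essentially only the information divergence remains.

**Proposition 1** *Let $\phi$ satisfy the $\phi$-assumptions. There is a finite $B$ with $B^{-1}S_\phi\le D_\phi(P,Q)\le BS_\phi$ for all chains if and only if $\phi$ lies between two positive multiples of $\iota$.*

**Remark 1** In Theorem 1, the choice $G(x)=1$ gives the total variation, and $G(x)=x$ gives the information divergence up to constant factors. The divergences with a finite chain constant are thus exactly those which interpolate, in this sense, between the two classical examples.

**Remark 2** Suppose that $\phi$ is twice continuously differentiable near 1 with $\phi''(1)>0$. Then $C(\phi)$ is finite if and only if
$$\phi(0)<\infty\qquad\text{and}\qquad\sup_{2\le s\le t}\ \frac{\phi(t)/(t\ln t)}{\phi(s)/(s\ln s)}<\infty .$$
This covers all bounded divergences with such a generator.

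For the Matusita distance, $\kappa(t)$ is of order $|t-1|^{1/a-2}$ on $(0,2]$ and of order $1/\ln t$ on $[2,\infty)$. So its chain constant is finite exactly for $a\ge1/2$, although its $a$-th power is always a metric.

For the normalized power generator with $0<a<1$ we have $\phi''/\iota''=t^{a-1}$. By the monotone form of l'Hospital's rule, $\phi/\iota$ is decreasing. It equals $1/a$ at 0, tends to 1 at 1, and is at least $1/2$ at 2. Hence $aC(\phi)$ lies between two positive absolute constants.

**Remark 3** For laws of sequences $(X_1,\dots,X_N)$ given by transition kernels, (2) yields
$$D_\phi(P,Q)\le C(\phi)\sum_{k=1}^N\mathsf E_P\,D_\phi\big(P_{X_k|X_1,\dots,X_{k-1}},\,Q_{X_k|X_1,\dots,X_{k-1}}\big).$$
With the usual definition of $D_\phi$ for undominated pairs, the assumption $P\ll Q$ can be dropped here. To see this, mix each kernel of $Q$ with the corresponding kernel of $P$, giving the latter weight $\varepsilon$. By convexity the right side does not increase, and the left side is lower semicontinuous as $\varepsilon\to0$.

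We begin the proofs with the upper bound in Theorem 1. The idea is to treat the functions $\psi_a$ first and to obtain the other generators as mixtures. The next lemma uses the Donsker–Varadhan functional on bounded test functions. Restrictions of this functional to classes of test functions were studied by Dupuis and Mao (2022), and clipped likelihood ratios go back to Huber (1965).

**Lemma 3** *For every chain and every $a>0$, it holds that $D_{\psi_a}(P,Q)\le S_{\psi_{2a}}$.*

**Proof.** Let $f$ be $\ln p$ clipped to $[-a,a]$. Then
$$D_{\psi_a}(P,Q)=\mathsf E\,pf-\mathsf E\,e^f+1\le\mathsf E\,pf-\ln\mathsf E\,e^f .$$
The variables $f_k=\ln\mathsf E(e^f|\mathcal A_k)$ take values in $[-a,a]$, with $f_N=f$ and $f_0=\ln\mathsf E\,e^f$. Their increments $u_k=f_k-f_{k-1}$ satisfy
$$|u_k|\le2a,\qquad \mathsf E(e^{u_k}|\mathcal A_{k-1})=1 .$$
Therefore
$$\mathsf E\,pf-f_0=\sum_{k=1}^N\mathsf E\,p_ku_k=\sum_{k=1}^N\mathsf E\big[p_ku_k-p_{k-1}(e^{u_k}-1)\big].$$
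The $k$-th integrand is at most $p_{k-1}\psi_{2a}(p_k/p_{k-1})$ where $p_{k-1}>0$, and it vanishes a.s. elsewhere. □

**Lemma 4** *Let $G:(0,\infty)\to[0,\infty)$ be nondecreasing and concave, and let $\omega(t)=|t-1|G(\lambda(t))$ with $\omega(1)=0$. Then $D_\omega(P,Q)\le4S_\omega$ for every chain.*

**Proof.** By (4) and Lemma 3,
$$D_{\omega_a}(P,Q)\le2D_{\psi_a}(P,Q)\le2S_{\psi_{2a}}\le4S_{\omega_a}.$$
This is the assertion for $G(x)=\min\{x,a\}$. By monotone convergence it extends to $G(x)=x$ on letting $a\uparrow\infty$, and to $G(x)=1$ on dividing by $a$ and letting $a\downarrow0$.

A general $G$ has the representation
$$G(x)=G(0+)+G'(\infty)\,x+\int_{(0,\infty)}\min\{x,a\}\,\nu(da)$$
with the nonnegative measure $\nu=-G''$. Tonelli's theorem completes the proof. □

The lower bound is obtained from stopped multiplicative random walks.

**Lemma 5** *Let $\phi$ satisfy the $\phi$-assumptions, and let $s,t>0$ be different from 1. For $\varepsilon>0$ so small that $s_\varepsilon=1-\varepsilon(s-1)>0$, let $T,T_1,T_2,\dots$ be independent, equal to $s$ with probability $\varepsilon/(1+\varepsilon)$ and to $s_\varepsilon$ otherwise. Put $M_k=T_1\cdots T_k$. Let $\tau$ be the first $k\ge1$ for which $M_k$ is not strictly between 1 and $t$, and let $Z=M_\tau$.*

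*Then the chains $p_k=M_{k\wedge\tau}$, $0\le k\le N$, satisfy*
$$D_\phi(P,Q)\to\mathsf E\phi(Z),\qquad S_\phi\to\rho_\varepsilon\,\mathsf E\iota(Z)\qquad\text{as }N\to\infty, \tag{11}$$
*where $\rho_\varepsilon=\mathsf E\phi(T)/\mathsf E\iota(T)$. Further,*
$$\mu\triangleq\mathsf E(Z-1)^+=\mathsf E(1-Z)^+>0,\qquad \tfrac23\kappa(s)\le\lim_{\varepsilon\to0}\rho_\varepsilon\le4\kappa(s). \tag{12}$$

**Proof.** Since $\mathsf ET=1$, the sequence $p_k$ is a martingale. By independence,
$$S_\phi=\mathsf E\phi(T)\sum_{k=1}^N\mathsf E\big[M_{k-1}\boldsymbol I(\tau\ge k)\big].$$
The same formula holds for $\iota$, so (3) gives $S_\phi=\rho_\varepsilon\mathsf E\iota(p_N)$.

The nondegenerate random walk $\ln M_k$ a.s. leaves every bounded interval, so $\tau<\infty$ a.s. All $p_k$ lie in one compact subset of $(0,\infty)$. Bounded convergence now gives (11) and $\mathsf EZ=1$. With positive probability the first step goes to the side of 1 opposite to $t$, and hence $\mu>0$.

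Finally,
$$\rho_\varepsilon=\frac{\phi(s)+\phi(s_\varepsilon)/\varepsilon}{\iota(s)+\iota(s_\varepsilon)/\varepsilon}\longrightarrow\frac{\phi(s)+\phi'_+(1)|s-1|}{\iota(s)} .$$
The last numerator lies between $\phi(s)$ and $2\phi(s)$, and it remains to apply (5). □

**Proof of Theorem 1.** Suppose that $K=K(\phi)$ is finite. We claim that for all $s,t>0$ different from 1,
$$\gamma(t)\le K\gamma(s)\max\{1,\lambda(t)/\lambda(s)\}. \tag{13}$$
For $|t-1|\ge|s-1|$ this is (9). Otherwise, let $t'$ be the point between 1 and $s$ with $|t'-1|=|t-1|$. Then (9) and the monotonicity of $\gamma$ give $\gamma(t)\le K\gamma(t')\le K\gamma(s)$.

We now use a concave envelope, as is customary in interpolation theory (see Bergh and Löfström (1976)). The function
$$G(x)=\inf_{s>0,\ s\ne1}\gamma(s)\Big(1+\frac x{\lambda(s)}\Big)$$
is nonnegative, nondecreasing and concave. By (13), and by the choice $s=t$,
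$$\gamma(t)/K\le G(\lambda(t))\le2\gamma(t).$$
Thus the function $\omega$ of Lemma 4 satisfies $\phi/K\le\omega\le2\phi$. By continuity this holds at $t=0$ too. It follows that
$$D_\phi(P,Q)\le KD_\omega(P,Q)\le4KS_\omega\le8KS_\phi .$$

Conversely, suppose that $C(\phi)$ is finite, and apply Lemma 5 to a pair $s,t$ as in (9). Every value of $Z$ on the same side of 1 as $t$ lies at or beyond $t$. Hence
$$\mathsf E\phi(Z)\ge\mu\gamma(t).$$
All values of $Z$ lie between
$$z_-=(t\wedge1)(s\wedge1)(s_\varepsilon\wedge1)\qquad\text{and}\qquad z_+=(t\vee1)(s\vee1)(s_\varepsilon\vee1).$$
Using (5) and the inequality $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$, we obtain
$$\mathsf E\iota(Z)\le\mu\,(\ln z_++1-z_-)\le\tfrac32\mu\big(\lambda(t)+\lambda(s)+\lambda(s_\varepsilon)\big).$$

By (11), $\mathsf E\phi(Z)\le C(\phi)\rho_\varepsilon\mathsf E\iota(Z)$. Insert the last two bounds, divide by $\mu$ and let $\varepsilon\to0$. Since $\lambda(s)\le\lambda(t)$, relation (12) yields
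$$\gamma(t)\le12\,C(\phi)\,\kappa(s)\,\lambda(t).$$
Thus $K(\phi)\le12C(\phi)$. The last assertion of the theorem follows from the construction of $G$ in one direction and from Lemma 4 in the other. □

**Proof of Proposition 1.** Sufficiency follows from (3). Suppose that both inequalities hold. Then $K(\phi)<\infty$ by Theorem 1. By (5), it is enough to show that $\kappa$ is bounded and bounded away from zero.

Apply Lemma 5 with $t=2$, $0<|s-1|\le1/2$ and $\varepsilon\le1$. Then $Z\in[1/2,1]\cup[2,3]$, and
$$\rho_\varepsilon\,\mu\,\iota(2)\le\rho_\varepsilon\mathsf E\iota(Z)\le B\,\mathsf E\phi(Z)\le B\mu\big(\gamma(1/2)+\gamma(3)\big).$$
By (12), $\kappa$ is bounded near 1. By (9), it is bounded everywhere.

If $\inf\kappa=0$, then (9) implies $\kappa(t)\to0$ as $t\to\infty$. So for every $\delta>0$ there is a finite $c_\delta$ with $\phi\le\delta\iota+c_\delta$. Choose a positive two-valued $T$ with $\mathsf ET=1$ and $\mathsf E\phi(T)>0$. For the chain of products of $N$ independent copies of $T$,
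$$N\,\mathsf E\phi(T)=S_\phi\le BD_\phi(P,Q)\le B\big(\delta N\,\mathsf E\iota(T)+c_\delta\big).$$
This is false for small $\delta$ and large $N$. □

The proof of Theorem 2 follows the special function method of Burkholder (1984). For each $r\ge0$ define a polynomial in $z$ by
$$g_r(z)=\begin{cases}r^2+2(1-r)z,&0\le r\le1,\\[2pt] \big(b(\theta)-\theta z\big)^2,&r=b'(\theta),\quad0\le\theta\le\theta_*,\\[2pt] (1-1/r)(z-r)^2,&r\ge c_*.\end{cases}$$
The second line covers the range $1\le r\le c_*$. By Lemma 2 the definitions agree at $r=1$ and at $r=c_*$. All $g_r$ are nonnegative on $[0,\infty)$.

Put $W(z)=g_z(z)$. This function is bounded and nonnegative, and it vanishes at 0 and on $[c_*,\infty)$.

**Lemma 6** *For all $r,z\ge0$ it holds that $g_r(z)\ge W(z)$, and*
$$g_r(z)-W(r)=(A(r)-1)(z^2-r^2)+(z-r)^2+2(z-r), \tag{14}$$
*where $A(r)\in[0,1]$ is the coefficient of $z^2$ in $g_r$. Moreover, $g_r(z)-W(z)\le(r-z)^2$ for $z\le r\le c_*$.*

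**Proof.** In all three ranges the coefficient of $z$ in $g_r$ is $2(1-r)$. In the middle range this is the equation $b'=1+\theta b$. Hence
$$g_r(z)-g_r(r)=A(r)(z^2-r^2)+2(1-r)(z-r),$$
which is (14).

For $z\ge c_*$ we have $g_r(z)\ge0=W(z)$. Fix $z<c_*$ and regard $g_r(z)$ as a continuous function of $r$. For $r<1$ its derivative is $2(r-z)$. For $1<r=b'(\theta)<c_*$ its derivative is, by (6),
$$2(r-z)\,\frac{b(\theta)-\theta z}{b(\theta)+\theta r},$$
and the fraction lies in $[0,1]$ by (7). For $r\ge c_*$ both factors $1-1/r$ and $(z-r)^2$ increase with $r$.

The minimum over $r$ is therefore attained at $r=z$. Integrating the derivative from $z$ to $r\le c_*$ gives the last assertion. □

**Proof of Theorem 2.** Write $S=S_{\phi_H}$ and $H^2=H^2(P,Q)$. Fix $\theta\in[0,\theta_*]$, and put $\sigma=b'(\theta)$ and $z_k=\sigma\sqrt{p_k}$. Then $z_k^2$ is a martingale, $z_0=\sigma$, and
$$\sum_{k=1}^N\mathsf E(z_k-z_{k-1})^2=\sigma^2S,\qquad 2\,\mathsf E(z_N-z_0)=-\sigma H^2 .$$

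Substitute $r=z_{k-1}$ and $z=z_k$ in (14), take expectations and sum over $k$. The terms containing $A$ have mean zero, so
$$\sigma^2S-\sigma H^2+W(\sigma)=\mathsf EW(z_N)+\sum_{k=1}^N\mathsf E\big[g_{z_{k-1}}(z_k)-W(z_k)\big]. \tag{15}$$
From the definitions,
$$W(\sigma)=\sigma^2\big(v(\theta)-\theta\big)^2=\sigma h(\theta)-\sigma^2\ell(\theta).$$
Hence the left side of (15) equals $\sigma^2\big(S-L_\theta(H^2)\big)$, where
$$L_\theta(x)=\ell(\theta)+\frac{x-h(\theta)}{b'(\theta)}$$
is the tangent of $L$ at $h(\theta)$. The right side of (15) is nonnegative by Lemma 6. Choosing $\theta$ with $h(\theta)=H^2$ proves (10).

To prove sharpness, fix $\theta<\theta_*$ and an integer $N>c_*$. Put $r_k=\sigma(1-k/N)$, and for $0\le r\le\sigma$ let
$$\zeta(r)=\begin{cases}b(\vartheta)/\vartheta,&r=b'(\vartheta)>1,\\ N,&r\le1.\end{cases}$$
By (7), $\zeta(r)\ge c_*>r$.

Start at $z_0=r_0$. From $z_{k-1}=r_{k-1}$, move up to $\zeta(r_{k-1})$ with probability
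$$\pi_k=\frac{r_{k-1}^2-r_k^2}{\zeta(r_{k-1})^2-r_k^2},$$
and otherwise move down to $r_k$. After an upward move the sequence stays constant. Then $p_k=z_k^2/\sigma^2$ is a martingale, and it defines a chain on a space with $N+1$ points.

We bound the right side of (15) for this chain.

- Since $z_N\in\{0\}\cup[c_*,\infty)$, we have $W(z_N)=0$.
- Constant steps contribute zero. So do upward moves from $r>1$, because $g_r(\zeta(r))=0=W(\zeta(r))$.
- Downward moves contribute at most $N(\sigma/N)^2$ in total, by Lemma 6.
- For $r\le1$ we have $g_r(N)\le1+2N$, and the corresponding $\pi_k$ sum to at most $1/(N^2-1)$.

Thus $S-L_\theta(H^2)=O(1/N)$. By (10) and convexity,
$$0\le L(H^2)-L_\theta(H^2)\le S-L_\theta(H^2)\longrightarrow0 .$$
The continuous function $L-L_\theta$ vanishes on $[0,2]$ only at $h(\theta)$. Therefore $H^2\to h(\theta)$ and $S\to\ell(\theta)$. The remaining point $(0,0)$ of the graph is attained by $P=Q$.

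Finally, by Lemma 2,
$$C(\phi_H)=\sup_{0<x\le2}\frac x{L(x)}=\frac1{L'(0)}=c_* .$$
□

## Appendix

Here we return to chains of length two and to the statistical problem which motivated (2).

Let $P\ll Q$, and let $\mathcal P_n$ be finite measurable partitions. In this section $P_n$ denotes the measure with $Q$-density $\mathsf E(p|\mathcal P_n)$, and the superscript $(n)$ denotes restriction to $\mathcal P_n$. An estimate $\widehat P_n$ is said to be of *histogram type* if its $Q$-density is positive and constant on each cell of $\mathcal P_n$. The Barron estimate is an example.

**Definition 1** *The divergence $D_\phi$ transfers consistency if, for all $P\ll Q$, all sequences $\mathcal P_n$ and all estimates of histogram type, the conditions*
$$D_\phi(P,P_n)\to0\qquad\text{and}\qquad D_\phi\big(P^{(n)},\widehat P_n^{(n)}\big)\to0\ \text{ in probability}$$
*imply $D_\phi(P,\widehat P_n)\to0$ in probability.*

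**Theorem 3** *Let $\phi$ satisfy the $\phi$-assumptions. Suppose also that $\phi(t)>0$ for $t\ne1$ and that $\phi(t^2)=O(\phi(t))$ as $t\to1$. Then the following are equivalent:*

*(a) $C_2(\phi)<\infty$;*

*(b) $D_\phi$ transfers consistency;*

*(c) $\phi(0)<\infty$ and $\phi(t^2)=O(t\,\phi(t))$ as $t\to\infty$.*

*The same holds if convergence in mean is used in Definition 1.*

**Proof.** *(a) implies (b).* Consider the chain with reference measure $\widehat P_n$ and with $\mathcal A_1$ generated by $\mathcal P_n$. Its intermediate measure is $P_n$, because $\widehat P_n$ and $Q$ have the same conditional distributions on the cells. Thus
$$D_\phi(P,\widehat P_n)\le C_2(\phi)\Big(D_\phi\big(P^{(n)},\widehat P_n^{(n)}\big)+D_\phi(P,P_n)\Big),$$
which gives both versions of (b).

*(c) implies (a).* The assumptions provide a finite $B$ with $\gamma(t^2)\le B\gamma(t)$ for all $t\ge0$, $t\ne1$. We show that for some finite $B'\ge1$,
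$$\phi(st)\le B'\big((1+t)\phi(s)+s\phi(t)\big),\qquad s>0,\ t\ge0. \tag{16}$$
This is trivial if $s=1$ or $t=1$. The other cases are as follows.

- If $1<t\le s$, then $st-1\le(1+t)(s-1)$, so $\phi(st)\le B(1+t)\phi(s)$.
- If $1<s\le t$, then $st-1\le2s(t-1)$, so $\phi(st)\le2Bs\phi(t)$.
- If $t<1<s$, then $\phi(st)\le\max\{\phi(s),\phi(t)\}\le\phi(s)+s\phi(t)$.
- If $s<1<t$, then $\phi(st)\le\phi(s)$ when $st\le1$, and $\phi(st)\le s(t-1)\gamma(t)=s\phi(t)$ when $st>1$.
- If $t<1$ and $1/2\le s<1$, then $\phi(st)\le\phi((s\wedge t)^2)\le2B\phi(s)+4Bs\phi(t)$.
- If $t<1$ and $s<1/2$, then $\phi(st)\le\phi(0)\le\phi(s)\,\phi(0)/\phi(1/2)$.

On $\{p_1>0\}$ apply (16) with $s=p_1$ and $t=p/p_1$, noting that $\mathsf E(t|\mathcal A_1)=1$ there. On $\{p_1=0\}$ we have $\phi(p)=\phi(p_1)$ a.s. Hence $C_2(\phi)\le2B'$.

*(b) implies (c).* Suppose that (c) fails. We first show that $D_\phi(P,Q)/(1+S_\phi)$ is unbounded over chains of length two on finite spaces with positive densities.

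Let $\phi(0)=\infty$, and take $s,t\in(0,1/2)$. Let $p_1$ have the values $s$ and $3/2$. On $\{p_1=s\}$ let $p/p_1$ have the values $t$ and $3/2$, and elsewhere let $p=p_1$. The martingale property determines the probabilities, and
$$D_\phi(P,Q)\ge\phi(t)/9,\qquad S_\phi\le\phi(s)+s\phi(t)+2\phi(3/2).$$
The claim follows on letting first $t\to0$ and then $s\to0$.

If instead $\gamma(t^2)/\gamma(t)$ is unbounded as $t\to\infty$, use the product of two independent mean-one factors with values $1/2$ and $t\ge2$. Then
$$D_\phi(P,Q)\ge\gamma(t^2)/4,\qquad S_\phi\le\gamma(t)+2\phi(1/2),$$
and the claim follows since $\gamma(t)\ge\gamma(2)>0$.

For $j\ge1$ choose such chains $Q^j,P_1^j,P^j$ on disjoint finite blocks, with divergences $D_j$ and sums $S_j$ satisfying $D_j\ge2^j(1+S_j)$. Put $w_j=1/D_j$, so that $\sum w_j\le1$ and $w_jS_j\le2^{-j}$. Define
$$P=\sum_jw_jP^j,\qquad Q=\sum_jw_jP_1^j,$$
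and place the remaining mass of both measures at one extra point.

Let $\mathcal P_n$ divide the blocks $j<n$ into points, divide block $n$ by its intermediate partition, and keep the rest as one cell. Then $P_n$ equals $P$ on the blocks $j<n$ and equals $Q$ elsewhere. Let $\widehat P_n$ equal $w_nQ^n$ on block $n$ and $P_n$ elsewhere. This nonrandom estimate is of histogram type, and
$$D_\phi(P,P_n)\le\sum_{j\ge n}w_jS_j\to0,\qquad D_\phi\big(P^{(n)},\widehat P_n^{(n)}\big)\le w_nS_n\to0 .$$
However, $D_\phi(P,\widehat P_n)\ge w_nD_n=1$. So both versions of (b) fail. □

**Remark 4** Let $\phi$ be smooth near 1 with $\phi''(1)>0$ and $\phi(0)<\infty$, and let it grow like $t(\ln t)^q$ with $q\ge0$. By Theorem 3, $D_\phi$ transfers consistency for every $q$. By Remark 2, its chain constant is finite only for $q\le1$.

**Remark 5** For the squared Hellinger distance, $C_2(\phi_H)=c\triangleq1+1/\sqrt2$. To see this, put $r=\sqrt{p_1}$ and $\eta=2-2\,\mathsf E\big(\sqrt{p/p_1}\,\big|\,\mathcal A_1\big)\in[0,2]$, with $\eta=0$ where $p_1=0$. Then
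$$c\,S_{\phi_H}-H^2(P,Q)=\mathsf E\big[(c-1)(1-r)^2+\eta\,(cr^2-r)\big].$$
The integrand is affine in $\eta$. It is nonnegative for $\eta=0$, and for $\eta=2$ it equals $(3c-1)(r-\sqrt2+1)^2$. This proves $C_2(\phi_H)\le c$.

For the converse, let $r=\sqrt2-1$ and $\eta=2-\varepsilon$ on a cell of probability $\varepsilon$. On its complement let $\eta=0$ and let $r$ be constant, so that $r=1+O(\varepsilon)$ there. The displayed difference is then $O(\varepsilon^2)$, while $S_{\phi_H}$ is of exact order $\varepsilon$.

## References

Barron, A. R., Györfi, L. and van der Meulen, E. C. (1992) *Distribution estimation consistent in total variation and in two types of information divergence*, IEEE Transactions on Information Theory 38, pp. 1437–1454.

Bergh, J. and Löfström, J. (1976) *Interpolation Spaces: An Introduction*, Springer, Berlin.

Burkholder, D. L. (1984) *Boundary value problems and sharp inequalities for martingale transforms*, Annals of Probability 12, pp. 647–702.

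Cruz, R., Calmon, F. P. and Yu, Q. (2026) *A complete characterization of tensorizable f-divergences*, arXiv:2608.28556.

Daskalakis, C. and Pan, Q. (2017) *Square Hellinger subadditivity for Bayesian networks and its applications to identity testing*, Proceedings of the Conference on Learning Theory.

Ding, M., Daskalakis, C. and Feizi, S. (2021) *GANs with conditional independence graphs: On subadditivity of probability divergences*, Proceedings of AISTATS, arXiv:2003.00652.

Dupuis, P. and Mao, Y. (2022) *Formulation and properties of a divergence used to compare probability measures without absolute continuity*, ESAIM: Control, Optimisation and Calculus of Variations 28.

Foster, D. J., Han, Y., Qian, J. and Rakhlin, A. (2024) *Online estimation via offline estimation: An information-theoretic framework*, arXiv:2404.10122.

Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021) *The statistical complexity of interactive decision making*, arXiv:2112.13487.

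Hobza, T. *On the consistency in divergence for a class of nonparametric distribution estimates*, Institute of Information Theory and Automation, Prague.

Huber, P. J. (1965) *A robust version of the probability ratio test*, Annals of Mathematical Statistics 36, pp. 1753–1758.

Jayram, T. S. (2009) *Hellinger strikes back: A note on the multi-party information complexity of AND*, APPROX–RANDOM 2009, Lecture Notes in Computer Science 5687, pp. 562–573.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986) *On the variation distance for probability measures defined on a filtered space*, Probability Theory and Related Fields 71, pp. 19–35.

Liese, F. and Vajda, I. (1987) *Convex Statistical Distances*, Teubner, Leipzig.

Pinelis, I. (2015) *Best possible bounds of the von Bahr–Esseen type*, Annals of Functional Analysis 6, no. 4, pp. 1–29.
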